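# An order barrier for unconditionally stable dynamic iteration of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear methods that advance two coupled port-Hamiltonian systems window by window. They use a fixed number of Robin solves per window, and their coefficients do not depend on the subsystems. Suppose that such a method is zero-stable, and stable for each pair of impedance passive system nodes. We prove that if it stores $r$ copies of the state, then its order is at most $r$, however many sweeps it performs. Order $r$ is attained, for smooth solutions, on all systems with an invertible stationary coupling operator.

Consider in addition consistent single-state methods with one Robin parameter and step-independent coefficients that are exact for uncoupled systems. For these, $m$ sweeps reduce the leading error on a fixed set of test problems at best like $1/m$. The averaged Peaceman–Rachford iteration attains the sharp constant behind this bound, while keeping the last of $m\ge6$ sweeps is not unconditionally stable.

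## 1 Introduction

Dynamic iteration simulates a coupled system by solving its subsystems separately and exchanging waveforms. In practice time is cut into windows of length $h$, and only finitely many sweeps are made on each. For coupled differential-algebraic equations, stability of this procedure requires contractivity conditions [2, 15]. Under such conditions high orders can be reached [4].

For port-Hamiltonian systems one hopes to replace these conditions by passivity. Bartel, Günther, Jacob and Reis [5] achieved this in finite dimensions with the Peaceman–Rachford splitting in the form of Lions and Mercier [16]. Farkas, Jacob, Reis and Schmitz [10] extended the result to system nodes. Both papers treat one window and infinitely many sweeps. We ask how accurate a method with many windows and finitely many sweeps can be if it is to remain free of stability conditions.

Several particular schemes are known.

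- Delaying scattering variables preserves passivity [1].
- Wei, Tao, Nie and Tan [20] prove an inequality for an augmented energy under finitely many Douglas–Rachford sweeps. They leave open how the error depends on the number of sweeps.
- Burman, Durst, Fernández, Guzmán and Liu [8] reach second order for a parabolic interface problem, under an assumption on their predictor. They propagate two copies of the state.
- He, Wick, Yue, Zhang and Zheng [12] prove stability of a two-step Robin scheme for fluid–poroelastic interaction and observe second order numerically.
- Unconditionally stable high-order methods built from several first-order runs also occur for incompressible flow [11].

Our main result concerns all methods in a large class. The maximal order compatible with unconditional stability equals the number of stored states. Further sweeps and a longer history of port values do not raise it. A second result gives a sharp bound for the error constant of single-state methods. The two theorems are counterparts, for coupling methods, of the two halves of Dahlquist's theorem on A-stable multistep methods [9]; see also [19]. We know of no earlier barrier of this kind for coupling methods.

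The proofs use the localization of hyperbolic polynomials [3], [13, Sec. 8.7], and a positivity argument in the spirit of Korovkin [14]. Sharpness of the order bound is obtained by Richardson extrapolation.

Section 2 defines the methods and states the results. Section 3 reduces stability and accuracy to properties of a matrix, whose characteristic function is analysed in Section 4. The proofs are completed in Section 5, and Section 6 contains examples.

## 2 Description of the methods and main results

We consider finitely many subsystems, collected in a block diagonal system node $S$ on complex Hilbert spaces $(U,X,U)$, and a coupling $N_c\in\mathcal L(U)$:
$$
\begin{bmatrix}\dot x\\ y\end{bmatrix}=S\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}A\&B\\ C\&D\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix},\qquad y=N_cu .\tag{2.1}
$$
System nodes and their generalized trajectories are understood as in [10, 18]. The transfer function of $S$ is $\widehat{\mathfrak D}$, and $\mathbb C_+$ is the open right half-plane.

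**Assumption 2.1 (Passivity).** We have $\operatorname{Re}\langle A\&B[\begin{smallmatrix}x\\u\end{smallmatrix}],x\rangle\le\operatorname{Re}\langle C\&D[\begin{smallmatrix}x\\u\end{smallmatrix}],u\rangle$ on $\operatorname{dom}S$, and $\operatorname{Re}\langle N_cu,u\rangle\le0$ on $U$.

**Assumption 2.2 (Stationary coupling).** The operator $\widehat{\mathfrak D}(s_0)-N_c$ is boundedly invertible for some $s_0\in\mathbb C_+$.

Fix $\lambda>0$ and put
$$
a=\frac{u+\lambda y}{\sqrt{2\lambda}},\qquad b=K\,\frac{u-\lambda y}{\sqrt{2\lambda}},\qquad K=(I+\lambda N_c)(I-\lambda N_c)^{-1}.
$$
Then $K$ is a contraction, and the coupling condition reads $a=b$. The external Cayley transform of an impedance passive system node is a scattering passive, hence well-posed, system node [17, Thm. 5.2]. Thus every $x(0)\in X$ and $a\in L^2$ determine a unique trajectory of the uncoupled node, and
$$
\|x(t)\|^2+\|b\|_{L^2(0,t)}^2\le\|x(0)\|^2+\|a\|^2_{L^2(0,t)}.\tag{2.2}
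$$
We call the map $a\mapsto b$ a *Peaceman–Rachford sweep*. It is the splitting of [10], applied to the port variables only.

### The class of methods

For the lower bounds it is enough to consider two subsystems with $U_1=U_2$ and the feedback $u_1=-y_2$, $u_2=y_1$. Time in a window is rescaled to $[0,1]$. A *waveform* is an $L^2$ function on this interval.

**Definition 2.3.** A *method with $r$ states* stores $r$ vectors from each state space $X_i$ and a fixed finite number of vectors from $U_1$. A step of length $h$ computes new stored data by a fixed finite sequence of the following operations.

1. *Solve.* From an available vector $\xi\in X_i$ and available waveforms $f,g$, compute $x(1)$ and the waveforms $x,u,y$ given by
$$
x'=\theta h\,A_i\&B_i[\begin{smallmatrix}x\\u\end{smallmatrix}]-\beta x+f,\quad y=C_i\&D_i[\begin{smallmatrix}x\\u\end{smallmatrix}],\quad u+\lambda y=g,\quad x(0)=\xi .
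$$
The numbers $\theta,\lambda>0$ and $\beta\ge0$ may differ from solve to solve.
2. *Combine.* Add two objects of the same type, or apply a bounded linear map that acts on time only. This means a map from $\mathbb C$ or $L^2(0,1)$ to $\mathbb C$ or $L^2(0,1)$, tensored with the identity.

The coefficients do not depend on the subsystems. They may depend analytically on $h$ near $0$, with $\theta,\lambda>0$ at $h=0$.

The approximation $\hat x_n$ of $x(nh)$ is a fixed linear combination of the stored states. Starting values are arbitrary. In step $n$ one may also add a prescribed term that is a polynomial in $n$, of degree bounded independently of $h$.

This covers Jacobi and Gauss–Seidel sweeps, relaxation, extrapolation of past port values, restarts and defect correction. It also covers finitely many steps of the iteration in [10], whose solves have $\theta=1$ and $\beta=h/\lambda$.

Our *test problems* have $X_1=U_1=\mathbb C$ and $X_2=\{0\}$:
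$$
\dot x=\alpha x+\gamma u_1,\quad y_1=\gamma x+Zu_1,\quad y_2=Zu_2,\qquad \operatorname{Re}\alpha\le0,\ \gamma>0,\ Z\in\mathbb C_+ .\tag{2.3}
$$
They satisfy both assumptions. The coupled solution with $x(0)=1$ is $e^{\Lambda t}$, where
$$
\Lambda=\alpha-\gamma^2/\delta\neq0,\qquad \delta=Z+Z^{-1}.
$$

Divide all port quantities by $\gamma$, and put $z=h\alpha$, $\kappa=h\gamma^2$. A solve for the first subsystem becomes
$$
x'=\theta(zx+\kappa u)-\beta x+f,\qquad y=x+Zu,\qquad u=\frac{g-\lambda x}{1+\lambda Z}.\tag{2.4}
$$
Hence the linear part of a step is a matrix $\Phi(z,\kappa,Z,h)$, holomorphic near $\mathbb C^2\times\overline{\mathbb C_+}\times\{0\}$. For $\kappa=0$ the ports do not act on the states, so
$$
\Phi(z,0,Z,0)=\begin{bmatrix}R(z)&0\\ *&Q(Z)\end{bmatrix},\qquad R(z)\in\mathbb C^{r\times r}.\tag{2.5}
$$

**Definition 2.4.** A method is *zero-stable* if $R(0)$ is power bounded and $Q(Z)$ has spectral radius less than $1$ for every $Z\in\mathbb C_+$.

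It is *unconditionally stable* if the following holds for each pair of subsystems satisfying Assumptions 2.1 and 2.2. There are $C,k,h_0>0$ such that the linear part of the $n$-step map has norm at most $Ch^{-k}$ whenever $h\le h_0$ and $nh\le1$.

The condition on $Q$ says that errors in the stored port values fade, as in [2, 15]. Unconditional stability is a weak requirement here: the constants may depend on the system, and polynomial growth is allowed.

### Results

**Theorem 2.5 (Order barrier).** *Let a method with $r$ states be zero-stable and unconditionally stable, and let $T>0$. Then for almost every real triple $\alpha<0$, $\gamma>0$, $Z>0$ there are $c,h_0>0$ such that, on the test problem (2.3) and for all starting values,*
$$
\max_{nh\le T}|\hat x_n-e^{\Lambda nh}|\ge c\,h^r\qquad(0<h\le h_0).
$$

We next quantify the case $r=1$. Call a zero-stable method with one state an *$m$-sweep method* if it has the following properties.

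- Its coefficients are independent of $h$, and all solves use the same $\lambda$.
- Its solves are arranged in at most $m$ rounds. Each round uses only stored data and results of earlier rounds.
- It is exact without coupling, that is, $R(z)=e^z$.
- It is consistent: on each test problem, the eigenvalue $\zeta_h$ of the step matrix that tends to $1$ equals $e^{h\Lambda}+O(h^2)$.

The *averaged Peaceman–Rachford method* starts from a stored constant waveform $a^0$. It makes $m$ sweeps $a^0\mapsto a^1\mapsto\dots\mapsto a^m$, all from the stored state. It then stores the average of the $m$ final states and the time mean of $a^m$. A similar averaging is used for quantum transducers in [6].

**Theorem 2.6 (Error constant).** *For an unconditionally stable $m$-sweep method there are a function $e$ and a polynomial $q$ of degree at most $4$ such that, on every test problem,*
$$
\frac{\log\zeta_h}{h}=\Lambda+h\left(\frac{q(Z)}{(1+Z^2)^2}\,\alpha\gamma^2+e(Z)\gamma^4\right)+O(h^2),\qquad -q(i)\ge\frac{\lambda+\lambda^{-1}}m .
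$$
*The averaged Peaceman–Rachford method is an unconditionally stable $m$-sweep method, and it gives equality.*

Consider the ten problems with $\gamma=1$, $\alpha\in\{0,-1\}$ and $Z\in\{1,\dots,5\}$. By Lagrange interpolation, on one of them the coefficient of $h$ has modulus at least $c/m$, with an absolute constant $c>0$. So, up to a constant, $m$ sweeps do no more for the leading error than dividing $h$ by $m$.

**Corollary 2.7.** *Suppose that the solves of an $m$-sweep method are $m\ge6$ successive Peaceman–Rachford sweeps from the stored state, and that it stores the final state of the last sweep. Then it is not unconditionally stable, however its initial waveform is formed.*

Finally we show that order $r$ is attained. The construction applies to any system (2.1). Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ on each window $I_n=[nh,(n+1)h)$. Let $p$ be a $U$-valued polynomial, which serves as a first guess for $a$.

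The method $\mathcal M_r$ consists of $r$ independent runs with one sweep per window. Run $j\in\{1,\dots,r\}$ has state $x^j$, with $x^j(0)=x_0$, input $p+v^j$ and output $b^j$, where
$$
v^j=0\ \text{ on }I_0,\qquad v^j(\cdot+h)=\Big(1-\frac1j\Big)v^j+\frac1j\,\Pi(b^j-p).\tag{2.6}
$$
The approximation is $\hat x=\sum_j\sigma_jx^j$ with $\sigma_j=(-1)^{j-1}\binom rj$.

**Theorem 2.8 (Sharpness).** *Let Assumption 2.1 hold.*

*a) The method $\mathcal M_r$ has $r$ states and is zero-stable and unconditionally stable. If $p=0$, then $\|\hat x(t)\|\le(2^r-1)\|x_0\|$ for all $t\ge0$ and $h>0$.*

*b) Let Assumption 2.2 hold as well. Let $x$ solve (2.1) on $[0,T]$ with $x(0)=x_0$ and $a\in H^{3r+1}(0,T;U)$. Let $p$ be the Taylor polynomial of $a$ at $0$ of degree $3r$. Then, with $C$ independent of the solution and of $h\le1$,*
$$
\sup_{0\le t\le T}\|\hat x(t)-x(t)\|\le Ch^r\|a^{(3r+1)}\|_{L^2(0,T)}.
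$$

**Remark 2.9.** The barrier does not cover methods whose coefficients are adapted to the subsystems, such as Newton-type couplings. Nor does it cover iterations stopped by a tolerance, or methods that are stable only on a narrower class of subsystems.

## 3 Background on the step matrix

In this section and the next, the method is zero-stable and unconditionally stable. Let $\rho\le r$ be the multiplicity of the eigenvalue $1$ of $R(0)$. This eigenvalue is semisimple, since $R(0)$ is power bounded.

The following lemma is the only place where the lower bounds use infinite-dimensional systems.

**Lemma 3.1.** *If $\operatorname{Re}z\le0$, $\kappa\ge0$ and $\operatorname{Re}Z\ge0$, then $\Phi(z,\kappa,Z,0)$ has spectral radius at most $1$.*

*Proof.* By continuity we may assume that the three inequalities are strict. Take the orthogonal sum of the test problems with $\alpha_k=kz$, $\gamma_k=\sqrt{k\kappa}$ and the given $Z$, for $k\in\mathbb N$. Thus $X_1=U_1=\ell^2$. The domain of the first node consists of those $(x,u)$ for which $f_k:=\alpha_kx_k+\gamma_ku_k$ is square summable.

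The operator $A\&B$ is closed, and $A=\operatorname{diag}(\alpha_k)$ generates a contraction semigroup. The sequences $\gamma_k/\alpha_k$ and $\gamma_k^2/\alpha_k$ are bounded, and
$$
\gamma_kx_k=\frac{\gamma_k}{\alpha_k}f_k-\frac{\gamma_k^2}{\alpha_k}u_k .
$$
So $C\&D$ is bounded in the graph norm. Every $u$ occurs in the domain, with $x_k=-\gamma_ku_k/\alpha_k$. We therefore have a system node. Assumption 2.1 holds coordinatewise, and Assumption 2.2 follows from $\operatorname{Re}\widehat{\mathfrak D}(1)\ge\operatorname{Re}Z$.

All operations of the method act coordinatewise. For $h=1/k$, the step on the $k$-th coordinates is similar to $\Phi(z,\kappa,Z,1/k)$. If the assertion failed, this matrix would have spectral radius at least $1+\varepsilon$ for some $\varepsilon>0$ and all large $k$. The $k$-step map would then have norm at least $(1+\varepsilon)^k$, contradicting unconditional stability. ∎

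For a fixed test problem put $\Phi_h=\Phi(h\alpha,h\gamma^2,Z,h)$.

**Lemma 3.2.** *For each test problem and $T>0$ there is $c>0$ such that, for small $h$ and all starting values,*
$$
\max_{nh\le T}|\hat x_n-e^{\Lambda nh}|\ge c\,h^{-\rho}\,|\det(e^{h\Lambda}-\Phi_h)|.
$$

*Proof.* By (2.5) and zero-stability, $1$ is a semisimple eigenvalue of $\Phi_0$ of multiplicity $\rho$. So $\rho$ eigenvalues of $\Phi_h$ have the form $e^{h\Lambda_j}$ with $\Lambda_j=O(1)$, and the others stay away from $1$.

List all eigenvalues as $\zeta_1,\dots,\zeta_M$. If a polynomial term of degree at most $k$ is added in each step, include $k+1$ further roots $\zeta_j=1$ in this list, with $\Lambda_j=0$. Let $\mathsf S$ be the shift of sequences. By the Cayley–Hamilton theorem, $\prod_j(\mathsf S-\zeta_j)$ annihilates $(\hat x_n)$. Hence so does $\prod_j(\mathsf S^{n_j}-\zeta_j^{n_j})$, for any positive integers $n_j$. Applying this operator to the error gives
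$$
\prod_j|e^{h\Lambda n_j}-\zeta_j^{n_j}|\le\prod_j(1+|\zeta_j|^{n_j})\max_{n\le\sum n_j}|\hat x_n-e^{\Lambda nh}|.
$$

Choose $n_j=\lfloor\varepsilon/h\rfloor$ for the roots near $1$ and $n_j=1$ for the others. Here $\varepsilon<T/M$ is fixed and small. The product on the right is bounded. On the left, a root near $1$ contributes at least $c|\Lambda-\Lambda_j|$, and any other root at least $c$. Since $\Lambda\ne0$, the appended roots also contribute constants. It remains to note that $\prod_{j\le\rho}|\Lambda-\Lambda_j|$ is comparable to $h^{-\rho}|\det(e^{h\Lambda}-\Phi_h)|$. ∎

## 4 The characteristic function near a singular coupling

The coupling in (2.3) degenerates at $Z=i$, where $\delta=0$, but $\Phi$ remains holomorphic there. We study the method near this point.

Since $\delta'(i)=2$, the equation $\delta=-i\eta$ defines a local coordinate $\eta$. We have $\operatorname{Re}Z\ge0$ exactly when $\operatorname{Im}\eta\ge0$. Put
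$$
F(s,\omega,\kappa,\eta)=\det\big(e^{is}-\Phi(i\omega,\kappa,Z(\eta),0)\big).
$$
The exact solution corresponds to $s=\omega-\kappa/\eta$. By Lemma 3.1, $F$ has the following property.

**(S)** If $\operatorname{Im}\omega\ge0$, $\kappa\ge0$ and $\operatorname{Im}\eta\ge0$, then every zero $s$ satisfies $\operatorname{Im}s\ge0$.

Let $L$ be the algebraic multiplicity of $1$ as an eigenvalue of $Q(i)$, and let $N=\rho+L$. We give $s,\omega,\eta$ weight $1$ and $\kappa$ weight $2$.

**Lemma 4.1.** *Up to a nonzero factor and terms of weight greater than $N$, the function $F$ equals a polynomial $P$ that is homogeneous of weight $N$ and monic of degree $N$ in $s$. Moreover:*

*(i) $P$ has property (S), and its zeros $s$ are real when $\omega,\eta\in\mathbb R$ and $\kappa\ge0$.*

*(ii) $P(s,\omega,0,\eta)=\prod_{j=1}^\rho(s-c_j\omega)\prod_{j=1}^L(s-\eta/\tau_j)$ with $0<\tau_j<\infty$. The eigenvalues of $Q(Z(\eta))$ near $1$ are $\exp(i\eta/\tau_j+o(\eta))$.*

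*(iii) Every monomial of $P$ has total degree at least $\rho$ in $(s,\omega,\kappa)$.*

*Proof.* By Weierstrass preparation, $F$ is a unit times
$$
W=s^N+\sum_{j=1}^NW_j(\omega,\kappa,\eta)s^{N-j},\qquad W_j(0)=0.
$$
Let $\vartheta\in(0,1]$ be the largest number such that all monomials of each $W_j$ have weight at least $\vartheta j$. Let $P_j$ be the part of $W_j$ of weight $\vartheta j$. Then
$$
P:=s^N+\sum_jP_js^{N-j}=\lim_{\varepsilon\downarrow0}\varepsilon^{-\vartheta N}W(\varepsilon^\vartheta s,\varepsilon\omega,\varepsilon^2\kappa,\varepsilon\eta)
$$
has property (S), by continuity of the zeros. Replacing $(\omega,\eta)$ by $(-\omega,-\eta)$ multiplies $P_j$ by $e^{i\pi\vartheta j}$. It therefore multiplies the zeros by $e^{i\pi\vartheta}$.

Suppose $\vartheta<1$. Then $P_1=0$, so the zeros sum to zero. By (S) they are real for real $\omega,\eta$ and $\kappa\ge0$. They remain real after multiplication by $e^{i\pi\vartheta}$, so they vanish. Thus all $P_j$ vanish, which contradicts the maximality of $\vartheta$. Hence $\vartheta=1$. The same change of sign now gives (i).

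For $\kappa=0$ we have $F=\det(e^{is}-R(i\omega))\det(e^{is}-Q(Z(\eta)))$. On the $s$-axis the factors vanish to orders $\rho$ and $L$. Their product has total order $N$, so these are also their total orders. Factoring their lowest homogeneous parts gives
$$
P(s,\omega,0,\eta)=\prod_{j\le\rho}(s-c_j\omega)\prod_{j\le L}(s-l_j\eta),
$$
with $l_j\ge0$ by (i).

The small zeros of the second determinant are Puiseux series $s_j(\eta)=l_j\eta+o(\eta)$. Zero-stability gives $\operatorname{Im}s_j>0$ for $\operatorname{Im}\eta>0$. If $l_j=0$, then $s_j\sim c\eta^k$ with $c\ne0$ and a rational $k>1$. On a small upper semicircle its argument would vary by more than $\pi$, which is impossible. This proves (ii), with $\tau_j=1/l_j$.

Finally, $I-\Phi(0,0,Z,0)$ has corank at least $\rho$ for every $Z$. So $F$ vanishes to order at least $\rho$ in $(s,\omega,\kappa)$, which gives (iii). ∎

We now pass to weak coupling. Write
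$$
P=\sum_{j,k}p_{jk}(\omega,\eta)(s-\omega)^j\kappa^k,\qquad \nu=\#\{j:c_j=1\}\le\rho .
$$
The polynomial $p_{jk}$ is homogeneous of degree $N-j-2k$. By (iii), each of its monomials has degree at least $\rho-j-k$ in $\omega$. Together with (ii) this gives, for some $c\ne0$,
$$
\deg p_{jk}(1,\cdot)\le L-k,\qquad p_{j0}=0\ \ (j<\nu),\qquad p_{\nu0}(1,\eta)=c\prod_{j\le L}(1-\eta/\tau_j).\tag{4.1}
$$
Define
$$
E(w,\eta)=\sum_{j+k=\nu}p_{jk}(1,\eta)w^j .
$$
For $\eta\notin\{\tau_1,\dots,\tau_L\}$ let $w_1(\eta),\dots,w_\nu(\eta)$ be its zeros.

**Lemma 4.2.** *These zeros are real for real $\eta$ and satisfy $\operatorname{Im}w_j\ge0$ for $\operatorname{Im}\eta>0$. They are $O(1/|\eta|)$ at infinity.*

*Proof.* Let $\vartheta\in(0,1]$ be maximal with $\vartheta j+k\ge\vartheta\nu$ whenever $p_{jk}\ne0$. It exists by (4.1). Then
$$
\lim_{\kappa\downarrow0}\kappa^{-\vartheta\nu}P(1+\kappa^\vartheta w,1,\kappa,\eta)=\sum_{\vartheta j+k=\vartheta\nu}p_{jk}(1,\eta)w^j .
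$$
The limit has leading term $p_{\nu0}(1,\eta)w^\nu$. By Hurwitz's theorem and Lemma 4.1(i), its zeros have the first two properties.

Suppose $\vartheta<1$. Then the limit has no term $w^{\nu-1}$, so its zeros are real throughout $\operatorname{Im}\eta>0$. Its normalized coefficients $p_{jk}(1,\eta)/p_{\nu0}(1,\eta)$ are therefore real-valued holomorphic functions, hence constant. For $j<\nu$ we have $k\ge1$, and by (4.1) they tend to $0$ at infinity. So they vanish, which contradicts the maximality of $\vartheta$.

Thus $\vartheta=1$ and the limit is $E$. Its normalized coefficient of $w^{\nu-k}$ is $O(|\eta|^{-k})$ by (4.1). This gives the last assertion. ∎

The exact value of $w$ is $-1/\eta$, which has its pole at $0$. The poles of the $w_j$ lie strictly to the right of $0$. This keeps every branch away from the exact value.

**Lemma 4.3.** *The polynomial $\eta^\nu E(-1/\eta,\eta)$ is nonzero and has degree at least $L-\nu$.*

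*Proof.* For $\nu=0$ this follows from (4.1). Otherwise let $\tau=\min_j\tau_j$, with $\tau=1$ if $L=0$, and put
$$
V(\eta)=\max_j\big(-\operatorname{Im}((\eta-\tau)w_j(\eta))\big).
$$
This function is continuous on the closed upper half-plane without the points $\tau_k$. Outside a finite set it is locally a maximum of harmonic functions. It is therefore subharmonic in the open half-plane. By Lemma 4.2 it vanishes on the real axis and is bounded at infinity.

Near $\tau_k$ each $w_j$ has a Puiseux expansion. Since $\operatorname{Im}w_j\ge0$ on upper semicircles, its leading exponent is at least $-1$. As $\tau_k\ge\tau$,
$$
-\operatorname{Im}((\eta-\tau)w_j)\le-\operatorname{Im}((\eta-\tau_k)w_j)=O(1).
$$
So $V$ is bounded above. The maximum principle with finitely many exceptional boundary points gives $V\le0$.

At $\eta=it$ with $t>0$, it follows that $\operatorname{Im}((\eta-\tau)(w_j+1/\eta))\ge\tau/t$. Hence
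$$
|w_j+1/\eta|\ge\frac{\tau}{t\,|it-\tau|}.
$$
Multiplying over $j$ and using (4.1), we obtain $|\eta^\nu E(-1/\eta,\eta)|\ge ct^{L-\nu}$ for large $t$. ∎

## 5 Proof of the main theorems

*Proof of Theorem 2.5.* Consider the holomorphic germ
$$
H(\omega,\mu,\eta)=F(\omega-\mu,\omega,\mu\eta,\eta).
$$
Its homogeneous part of degree $N$ is a nonzero constant times $P(\omega-\mu,\omega,\mu\eta,\eta)$. In the latter, the coefficient of $\mu^\nu$ at $\omega=1$ is $\eta^\nu E(-1/\eta,\eta)$. By Lemma 4.3, $H$ contains a monomial of total degree $N$ whose degree in $\eta$ is at least $L-\nu$. Its degree $j_0$ in $(\omega,\mu)$ satisfies
$$
j_0\le\rho+\nu\le2\rho .
$$

Now expand
$$
\det(e^{h\Lambda}-\Phi_h)=\sum_{j\ge0}D_j(\alpha,\gamma^2,Z)h^j .
$$
Each $D_j$ is a polynomial of degree at most $j$ in $(\alpha,\gamma^2)$, with coefficients holomorphic in $Z\in\mathbb C_+$. Its part of degree exactly $j$ is obtained by setting the last argument of $\Phi$ to zero. For $Z$ near $i$, this is the part of $H$ of degree $j$ in $(\omega,\mu)=(-i\alpha,\gamma^2/\eta)$. Therefore $D_{j_0}\not\equiv0$.

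By analyticity, $D_{j_0}\ne0$ at almost every real triple. For such a triple the determinant has modulus at least $ch^{2\rho}$ when $h$ is small. By Lemma 3.2 the error is at least $ch^\rho\ge ch^r$. ∎

*Proof of Theorem 2.6.*

*Step 1: The form of the error.* For imaginary $z$ and $Z\in\mathbb C_+$, the number $e^z$ is a simple eigenvalue of $\Phi(z,0,Z,0)$. It continues to an eigenvalue
$$
\exp\big(z-\kappa\Sigma(z,Z)+O(\kappa^2)\big),
$$
with $\Sigma$ holomorphic near $i\mathbb R\times\mathbb C_+$. Consistency means $\Sigma(0,Z)=1/\delta$. This gives the stated expansion, with $e_1(Z)=-\partial_z\Sigma(0,Z)$ as the coefficient of $\alpha\gamma^2$.

Lemma 3.1 gives $\operatorname{Re}\Sigma(i\omega,Z)\ge0$ for real $\omega$. In the disc variable $d=(1-\lambda Z)/(1+\lambda Z)$ we therefore have a Herglotz representation
$$
\Sigma(i\omega,Z)=ik_\omega+\int_{|\xi|=1}\frac{\xi+d}{\xi-d}\,\mathrm d\mathfrak m_\omega(\xi),\qquad k_\omega\in\mathbb R,\quad \mathfrak m_\omega\ge0 .
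$$
The number $k_\omega$ and the moments of $\mathfrak m_\omega$ are differentiable in $\omega$. Since $2/\delta=(Z-i)^{-1}+(Z+i)^{-1}$, the measure $\mathfrak m_0$ is supported at the two points $d_\pm=d(\pm i)$.

For a trigonometric polynomial $\varphi\ge0$, the function
$$
\omega\mapsto\int\varphi(\xi)\,|\xi-d_+|^2|\xi-d_-|^2\,\mathrm d\mathfrak m_\omega(\xi)
$$
is nonnegative and vanishes at $0$. So its derivative vanishes there. By linearity, the derivative of $\mathfrak m_\omega$ at $0$ annihilates every Laurent polynomial with double zeros at $d_\pm$. On Laurent polynomials it is thus a combination of values and first derivatives at $d_\pm$.

Comparing Taylor coefficients in $d$, we see that $e_1$ is rational. On the Riemann sphere it has at most double poles at $Z=\pm i$ and no others. Hence $e_1=q/(1+Z^2)^2$ with $\deg q\le4$.

*Step 2: The value of $q(i)$.* Here $\rho=\nu=1$. By Lemma 4.2, $w_1=-p_{01}(1,\cdot)/p_{10}(1,\cdot)$ is a real rational function with nonnegative imaginary part in the upper half-plane, and it vanishes at infinity. So
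$$
w_1(\eta)=\sum_k\frac{g_k}{\tau_k-\eta},\qquad g_k\ge0 .
$$
Implicit differentiation gives $i\Sigma(i\omega,Z(\eta))=-(\partial_\kappa F/\partial_sF)(\omega,\omega,0,\eta)$. Fix $\eta=i$. By Lemma 4.1, uniformly for small complex $\omega$,
$$
\lim_{\varepsilon\downarrow0}i\varepsilon\,\Sigma(i\varepsilon\omega,Z(\varepsilon\eta))=-\frac{p_{01}(\omega,\eta)}{p_{10}(\omega,\eta)}=\sum_k\frac{g_k}{\tau_k\omega-\eta}.
$$
The values at $\omega=0$ give $\sum g_k=1$. The first derivatives give
$$
-q(i)=\lim_{Z\to i}\delta^2e_1(Z)=\sum_kg_k\tau_k .\tag{5.1}
$$

*Step 3: Counting rounds.* With zero states, a solve returns $u=(1+d)g/2$ and $y=(1-d)g/(2\lambda)$. So $Q$ is a matrix polynomial in $d$ of degree at most $m$.

The polynomial $\operatorname{tr}Q^n$ has degree at most $mn$. On the unit disc it is bounded by the size $C$ of the matrix $Q$. Hence $|\operatorname{tr}Q^n|\le C|d|^{mn}$ for $|d|\ge1$, and the spectral radius of $Q$ is at most $|d|^m$ there.

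Take $\eta=-i\varepsilon$, so that $Z=i-\varepsilon/2+O(\varepsilon^2)$. Then
$$
\log|d|=\frac{\varepsilon}{\lambda+\lambda^{-1}}+O(\varepsilon^2),
$$
while $Q$ has the eigenvalues $\exp(\varepsilon/\tau_k+o(\varepsilon))$. Thus $\tau_k\ge(\lambda+\lambda^{-1})/m$, and (5.1) gives the inequality.

*Step 4: The averaged method.* We sum (2.2) over the $m$ sweeps and use the convexity of $\|\cdot\|^2$. This shows that $\|\hat x_n\|^2+\frac hm\|a_n^0\|^2$ is nonincreasing, where $a_n^0\in U$ is the stored value. So the method is unconditionally stable. Moreover $R(z)=e^z$ and $Q=(dK)^m$ with $K$ unitary, so it is zero-stable.

For $\kappa=0$ and stored state $1$, every sweep has the state $e^{zt}$. First-order perturbation theory and (2.4) give
$$
\Sigma(z,Z)=-\int_0^1e^{-zt}u_1(t)\,\mathrm dt .\tag{5.2}
$$
Here $u_1$ is the input averaged over the sweeps, computed at $\kappa=0$ from the eigenvector for $e^z$ with state component $1$.

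For $z=0$ the exact waveform is constant in time and is reproduced by each sweep. It therefore furnishes this eigenvector, and $u_1=-1/\delta$. This proves consistency. All eigenvalues of $Q$ have modulus $|d|^m$, so Step 3 gives $\tau_k=(\lambda+\lambda^{-1})/m$ for every $k$. Equality follows from (5.1). ∎

*Proof of Corollary 2.7.* Formula (5.2) now holds with $u_1$ taken from the last sweep. At $\kappa=0$ the exact input is $-e^{zt}/\delta$, and each sweep multiplies the deviation of $a$ from the exact waveform by $dK$. Hence $\Sigma-1/\delta$ equals $d^{m-1}$ times a function holomorphic near $(z,d)=(0,0)$.

If the method were unconditionally stable, $q$ would have a zero of order at least $5$ at $Z=1/\lambda$. Then $q=0$, contradicting $-q(i)>0$. ∎

*Proof of Theorem 2.8.* a) The method stores $x^j(nh)$ and the coefficients of $v^j$ on $I_n$. The guess $p$ contributes a term that is polynomial in $n$. So $\mathcal M_r$ is a method with $r$ states.

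Let $p=0$. By convexity,
$$
j\|v^j\|^2_{L^2(I_{n+1})}\le(j-1)\|v^j\|^2_{L^2(I_n)}+\|b^j\|^2_{L^2(I_n)}.
$$
Together with (2.2) this shows, for arbitrary starting values, that
$$
\mathcal E_n=\|x^j(nh)\|^2+j\|v^j\|^2_{L^2(I_n)}\ \text{ is nonincreasing},\qquad\|x^j(t)\|^2\le\mathcal E_n\ \text{ on }I_n .\tag{5.3}
$$
This gives unconditional stability and the bound for $\hat x$. Further, $R(z)=e^zI$, and $Q$ has the blocks $(1-1/j)I+dK/j$. Their norm is less than $1$ for $|d|<1$, so the method is zero-stable.

b) *Step 1: The coupling operator.* Let $G$ be the transfer function from $a$ to $b$. It is contractive on $\mathbb C_+$, and
$$
I-G=2\lambda(I-\lambda N_c)^{-1}(\widehat{\mathfrak D}-N_c)(I+\lambda\widehat{\mathfrak D})^{-1}.\tag{5.4}
$$
So $I-G(s_0)$ is invertible.

For $\varepsilon>0$ and $v\in U$, the function $\chi(s)=\langle(1+\varepsilon-G(s))^{-1}v,v\rangle$ has nonnegative real part. The Schwarz lemma gives
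$$
|\chi(s)|\le\frac{|s+\bar s_0|^2}{\operatorname{Re}s\,\operatorname{Re}s_0}\,|\chi(s_0)|.
$$
The norm of an operator is at most twice its numerical radius, so the inverses are bounded uniformly in small $\varepsilon$. Letting $\varepsilon\downarrow0$, we find that $I-G(s)$ is invertible, with $\|(I-G(s))^{-1}\|\le C|s|^2$ for $\operatorname{Re}s\ge1$.

Consider signals with support bounded on the left, with the norms $\|f\|_k=\|e^{-t}f\|_{H^k(\mathbb R;U)}$. Let $\mathcal Gf$ and $\mathcal Bf$ be the output $b$ and the state produced from rest by the input $a=f$. By the Paley–Wiener theorem, $I-\mathcal G$ has a causal inverse $\mathcal R$ with $\|\mathcal Rf\|_k\le C\|f\|_{k+2}$.

*Step 2: Expansion of the error.* Extend $\phi=a-p$ from $[0,T]$ to $\mathbb R$, by zero for $t<0$, so that $\|\phi\|_{3r+1}\le C\|a^{(3r+1)}\|_{L^2(0,T)}$. Put
$$
\Delta f=f(\cdot+h)-f,\qquad \phi_k=(-\mathcal R\Delta)^k\phi .
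$$
Then $\phi_k$ vanishes for $t<-kh$, and $\|\phi_k\|_l\le Ch^k\|\phi\|_{l+3k}$.

Let $e^j=v^j-\phi$, extended by zero to negative times. On $[0,T]$ we have $x^j-x=\mathcal Be^j$ and $b^j-p=\phi+\mathcal Ge^j$. Thus (2.6) becomes
$$
(e^j+\phi)(\cdot+h)=\Pi\Big[e^j+\phi-\frac1j(I-\mathcal G)e^j\Big]\quad\text{on }(-\infty,nh),\ \ nh\le T .
$$
The function $\tilde e^j=\sum_{k=1}^rj^k\phi_k$ satisfies
$$
(\tilde e^j+\phi)(\cdot+h)=\tilde e^j+\phi-\frac1j(I-\mathcal G)\tilde e^j+j^r\Delta\phi_r .
$$
So the remainder $\epsilon^j=e^j-\tilde e^j$ obeys
$$
\epsilon^j(\cdot+h)=\Pi\Big[\Big(1-\frac1j\Big)\epsilon^j+\frac1j\mathcal G\epsilon^j\Big]-\psi,\qquad\psi=j^r\Pi\Delta\phi_r+(I-\Pi)(\tilde e^j+\phi)(\cdot+h).
$$

Polynomial approximation bounds $(I-\Pi)\phi_k$ on bounded time intervals by $Ch^{r+1-k}\|\phi_k\|_{r+1-k}$. Also $\|\Delta\phi_r\|_0\le Ch\|\phi_r\|_1$. Hence
$$
\|\psi\|_{L^2(-\infty,T)}\le Ch^{r+1}\|\phi\|_{3r+1}.
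$$

Define $\mathcal E_n$ as in (5.3), with $(\mathcal B\epsilon^j,\epsilon^j)$ in place of $(x^j,v^j)$. The same argument gives
$$
\mathcal E_{n+1}^{1/2}\le\mathcal E_n^{1/2}+\sqrt j\,\|\psi\|_{L^2(I_n)},\qquad \mathcal E_{-r-1}=0 .
$$
Summing over $O(1/h)$ windows yields $\sup_{t\le T}\|\mathcal B\epsilon^j(t)\|\le Ch^{r+1/2}\|\phi\|_{3r+1}$.

*Step 3: Extrapolation.* We have $\sum_j\sigma_j=1$ and $\sum_j\sigma_jj^k=0$ for $1\le k<r$. Therefore
$$
\hat x-x=\sum_j\sigma_j\mathcal B\epsilon^j+\Big(\sum_j\sigma_jj^r\Big)\mathcal B\phi_r .
$$
By (2.2) the last term is at most $Ch^r\|\phi\|_{3r}$ on $[0,T]$. ∎

## 6 Examples

### 6.1 Boundary coupled systems

Suppose that Assumption 2.1 holds and that
$$
\|u\|\le C\big(\|x\|+\|A\&B[\begin{smallmatrix}x\\u\end{smallmatrix}]\|\big)\qquad\text{on }\operatorname{dom}S .
$$
For $u\in U$ let $x$ solve $A\&B[\begin{smallmatrix}x\\u\end{smallmatrix}]=x$. Passivity gives
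$$
\operatorname{Re}\langle(\widehat{\mathfrak D}(1)-N_c)u,u\rangle\ge\|x\|^2\ge\frac{\|u\|^2}{4C^2},
$$
so Assumption 2.2 holds.

When the inputs are boundary values, measured in their natural trace spaces, the first inequality is a trace theorem. This is the case for the wave–heat system and for the wave equation on the L-shaped domain in [10, Sec. 6], with zero external input. Theorem 2.8 applies to both. For example, $\mathcal M_2$ is twice a Peaceman–Rachford run minus a Douglas–Rachford run.

### 6.2 A high-order method that is stable in finite dimensions

The infinite-dimensional systems in Definition 2.4 cannot be replaced by finite-dimensional ones with a regular coupling. To see this, take $\mathcal M_k$ with $k\ge2$ and $p=0$, but restart all runs from $\hat x(nh)$ in each window. This method is zero-stable and has one state.

Consider a finite-dimensional system whose feedthrough $D$ makes $D-N_c$ invertible. On the rescaled window a sweep has the form
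$$
(x,a)\mapsto(\mathsf Ax+\mathsf Ba,\ \mathsf Cx+\mathsf Da),
$$
with operators analytic in $h$. At $h=0$ we have $\mathsf A=I$ and $\mathsf B=0$. Moreover $\mathsf D$ is then a constant contraction without the eigenvalue $1$, by (5.4) with $D$ in place of $\widehat{\mathfrak D}$.

The step matrix at $h=0$ is therefore similar to the direct sum of an identity and a contraction. It is power bounded, so its $O(h)$ perturbation has bounded powers for $nh\le1$. The method is thus stable for every such system.

On a test problem, let $J=I-\Pi\mathsf D$, acting on polynomials. The eigenvalue $\zeta_h=1+O(h)$ satisfies
$$
\zeta_h=\mathsf A+\mathsf B\sum_j\sigma_j\big(J+j(\zeta_h-1)\big)^{-1}\Pi\mathsf C=\mathsf A+\mathsf BJ^{-1}\Pi\mathsf C+O(h^{k+1}).
$$
The exact waveform satisfies $a=\mathsf C+\mathsf Da$, $e^{h\Lambda}=\mathsf A+\mathsf Ba$ and $a-\Pi a=O(h^{k+1})$. Hence $\zeta_h=e^{h\Lambda}+O(h^{k+1})$. Started on the corresponding eigenvector, the method has order $k$.

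The proof of Theorem 2.5 shows that the conclusion of Lemma 3.1 must fail for this method. So there is one pair of impedance passive system nodes on which it amplifies perturbations exponentially in $1/h$, along $h=1/n$.
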